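\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MCov}{MCov}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\title{Calibration of Bass models with state-dependent drivers}
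\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bass local volatility model fits two marginals by writing the asset as a monotone function of a Brownian motion with a suitable initial law. We show that the Brownian motion can be replaced by any real-valued driver whose terminal law is atomless, has full support, and moves continuously and strictly from $-\infty$ to $+\infty$ with the starting point. This includes uniformly elliptic local and local-stochastic volatility dynamics with bounded Lipschitz coefficients. For integrable marginals with non-degenerate terminal law, such a driver can be calibrated if and only if the marginals are irreducible, and the calibrations then form a single, strictly ordered curve. Under an integrability condition, a pinned fixed-point iteration converges from every initial guess. The unmodified iteration converges linearly if the driver has Gaussian bounds and the marginals have strictly nested compact supports. In $\RR^d$, irreducibility remains equivalent to existence for uniformly elliptic diffusion drivers with bounded Lipschitz coefficients and square-integrable marginals with full-dimensional terminal law.
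\end{abstract}

\section{Introduction}

A pricing model should reproduce the quoted vanilla options, and it should move in a plausible way between the quoted maturities. The Bass local volatility (Bass-LV) model of Backhoff-Veraguas--Beiglb\"ock--Huesmann--K\"allblad \cite{BBHK} and Conze--Henry-Labord\`ere \cite{CHL}, named after \cite{Ba}, meets the first requirement at little cost. Between two maturities, rescaled to $0$ and $1$, with risk-neutral marginals $\mu$ and $\nu$, one looks for a martingale
\begin{equation}\label{eq:model}
M_t=\EE[f(X_1)\mid\Fcal_t],\qquad M_0\sim\mu,\qquad M_1\sim\nu .
\end{equation}
Here $f$ is non-decreasing, and the \emph{driver} $X$ is a Brownian motion with a random starting point $\xi$. The unknowns $\xi$ and $f$ are computed by a fixed-point iteration. For compactly supported marginals satisfying support and density conditions, Acciaio--Marini--Pammer \cite{AMP} showed that a solution exists exactly when $(\mu,\nu)$ is irreducible, that it is unique up to translation, and that the iteration converges linearly.

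The Brownian driver leaves no freedom to address the second requirement. One would like to take for $X$ a model with the desired dynamics, such as a local or local-stochastic volatility model, and use \eqref{eq:model} to impose the marginals. However, the existence and convergence results for \eqref{eq:model} that we know of concern drivers of the form $X_1=\xi+Z$, where the noise $Z$ does not react to the choice of $\xi$. Their proofs use a transport problem solved by $M$, or the fact that the iteration commutes with translations. For a state-dependent driver the symmetry is lost, and we know of no associated transport problem.

In this paper we show that neither is needed. Within a large class of drivers, \emph{whether calibration is possible does not depend on the driver}. Dynamics and marginals can thus be chosen separately, much as a copula and marginals can be for a joint law.

\begin{definition}[Irreducibility, \cite{BBST}]
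A pair $\mu,\nu\in\Pcal_1(\RR^d)$ is irreducible if, whenever $\mu(A)>0$ and $\nu(B)>0$, some martingale coupling of $\mu$ and $\nu$ charges $A\times B$.
\end{definition}

On the line we always assume that $\nu$ is not a Dirac measure. Let $Q_\rho$ denote the quantile function of $\rho$, and set $\Lambda_\rho(u):=\int_u^1Q_\rho$. Irreducibility then takes the following well-known form (see \cite{BJ,BBST} and \cite[Proposition 1.8]{AM1}), which is the one we use:
\begin{equation}\label{eq:irr}
\Lambda_\mu(0)=\Lambda_\nu(0),\qquad \Lambda_\mu(u)<\Lambda_\nu(u)\quad\text{for all }u\in(0,1).
\end{equation}

Let $(\Omega,\Fcal_0,\PP)$ be a probability space carrying the information available at the first maturity. This includes the price $S\sim\mu$ and possibly other factors, such as the past of a volatility process. Write $L^0$ for the real $\Fcal_0$-measurable random variables, identified up to null sets. A driver enters \eqref{eq:model} only through the conditional probability $P(x,y)$ that it ends above $y$ when started at $x$.

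\begin{definition}[Driver and calibration]\label{def:driver}
A driver is a measurable map $P:\Omega\times\RR^2\to(0,1)$ such that, for every $\omega$ (which we suppress):
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} for every $x$, the map $y\mapsto P(x,y)$ is a decreasing bijection from $\RR$ to $(0,1)$;
\item\label{D2} for every $y$, the map $x\mapsto P(x,y)$ is an increasing bijection from $\RR$ to $(0,1)$.
\end{enumerate}
For $\xi\in L^0$, let $X^\xi$ be a random variable with $\PP(X^\xi>y\mid\Fcal_0)=P(\xi,y)$. Let $H_\xi$ be its unconditional distribution function, so that $f_\xi:=Q_\nu\circ H_\xi$ is the monotone map with $f_\xi(X^\xi)\sim\nu$. We call $\xi$ a calibration for $(S,\nu)$ if
\[
m(\xi):=\EE[f_\xi(X^\xi)\mid\Fcal_0]=S .
\]
\end{definition}

Proposition~\ref{prop:sde} shows that uniformly elliptic equations with bounded, Lipschitz, possibly random coefficients define drivers. Let $I$ be the interior of the convex hull of $\supp(\nu)$. Fix a strike $k_0\in I$ that is not an atom of $\nu$, and put $u_0:=F_\nu(k_0)$. The \emph{level} of $\xi$ is $H_\xi^{-1}(u_0)$, the value of the driver at which $f_\xi$ crosses $k_0$. Our first main result describes all calibrations.

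\begin{theorem}\label{thm:main}
Let $P$ be a driver, let $\mu,\nu\in\Pcal_1(\RR)$ with $\nu$ not a Dirac measure, and let $S\sim\mu$.
\begin{enumerate}[label=(\roman*)]
\item {\rm Existence:} There is a calibration if and only if $(\mu,\nu)$ is irreducible.
\item {\rm Uniqueness:} In that case, for every $y\in\RR$ there is exactly one calibration $\xi^*_y$ of level $y$.
\item {\rm Structure:} We have $\xi^*_y<\xi^*_{y'}$ a.s.\ for $y<y'$. The map $y\mapsto\xi_y^*$ is continuous in probability, and $\xi^*_y\to\pm\infty$ in probability as $y\to\pm\infty$.
\end{enumerate}
\end{theorem}

For Brownian motion the curve $(\xi_y^*)_{y\in\RR}$ consists of the translates of one solution. The theorem says that this curve persists when there is no symmetry to produce it.

We turn to computation. Write $Kg(x):=\EE[g(X^x)\mid\Fcal_0]$. The iteration is well defined under the integrability condition
\begin{equation}\label{eq:H}
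\text{for every $\xi\in L^0$, almost surely,}\quad K|f_\xi|(x)<\infty\ \text{ for all }x\in\RR. \tag{H}
\end{equation}
The operator of \cite{CHL,AMP} and its version pinned at $y\in\RR$ are
\[
\Gcal\xi:=(Kf_\xi)^{-1}(S),\qquad \Gcal_y\xi:=(K\Pi_yf_\xi)^{-1}(S),
\]
where $\Pi_yf$ equals $f\wedge k_0$ on $(-\infty,y]$ and $f\vee k_0$ on $(y,\infty)$. We say that $P$ has \emph{Gaussian bounds} if it is $C^1$ in $(x,y)$ and, for a deterministic constant $C$,
\begin{equation}\label{eq:gauss}
C^{-1}e^{-C(x-y)^2}\le \partial_xP(x,y),\ -\partial_yP(x,y)\le Ce^{-(x-y)^2/C}.
\end{equation}
Condition \eqref{eq:H} holds for every driver if $\nu$ has compact support. It also holds under \eqref{eq:gauss} if $\nu$ has moments of all orders, see Lemma~\ref{lem:H}.

\begin{theorem}\label{thm:conv}
In the setting of Theorem~\ref{thm:main}, let $(\mu,\nu)$ be irreducible and let $\xi_0\in L^0$ be arbitrary.
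\begin{enumerate}[label=(\roman*)]
\item {\rm Global convergence:} Under \eqref{eq:H}, $\Gcal_y^n\xi_0\to\xi_y^*$ almost surely, for every $y\in\RR$.
\item {\rm Linear convergence:} Suppose that $P$ has Gaussian bounds, $\nu$ has compact support and $\supp(\mu)\subseteq I$. Then there are a calibration $\xi^*$, $q\in(0,1)$ and $C'<\infty$ such that
\[
\|\Gcal^n\xi_0-\xi^*\|_\infty\le C'q^n\qquad\text{for all }n\ge1 .
\]
\end{enumerate}
\end{theorem}

Neither marginal is required to have a density. Theorems~\ref{thm:main} and~\ref{thm:conv} rely on the order of the real line. Our third result shows, by a topological argument, that the existence criterion extends to several assets.

\begin{theorem}\label{thm:multi}
Let $K$ be a Markov kernel on $\RR^d$ such that each $K(x,\cdot)$ is equivalent to Lebesgue measure, $x\mapsto K(x,\cdot)$ is continuous in total variation, and $\sup_x\int|y-x|^2K(x,dy)<\infty$. Let $\mu,\nu\in\Pcal_2(\RR^d)$, with $\nu$ not concentrated on an affine hyperplane. Then $(\mu,\nu)$ is irreducible if and only if there are $\alpha\in\Pcal(\RR^d)$ and a convex $v:\RR^d\to\RR$ with
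\begin{equation}\label{eq:multi}
(\nabla v)_\#(\alpha K)=\nu,\qquad (K\nabla v)_\#\alpha=\mu .
\end{equation}
In that case, for any $a\in\RR^d$ one can require $\int\arctan(x_i-a_i)\,\alpha(dx)=0$ for $i=1,\dots,d$.
\end{theorem}

The assumptions on $K$ hold for uniformly elliptic diffusions with bounded Lipschitz coefficients, whose transition densities are positive and continuous. We make no claim of uniqueness for $d\ge2$, where it fails already for Brownian motion \cite{BHP}.

\begin{remark}[Reducible pairs]
A pair in convex order on $\RR$ splits into at most countably many irreducible components and a part on which every martingale is constant \cite{BJ}. Theorem~\ref{thm:main} applies conditionally on each component.
\end{remark}

\begin{remark}[Boundary behaviour]
The surjectivity in \ref{D2} cannot be dropped. Let $P$ be deterministic and satisfy \ref{D1}. Take $\mu$ uniform on $(0,1)$ and $\nu=\frac12(\delta_0+\delta_1)$, which is an irreducible pair. A calibration of level $y$ has $f_\xi=\one_{(y,\infty)}$ and $P(\xi,y)=S$. So $P(\cdot,y)$ must come arbitrarily close to both $0$ and $1$. For example, the logarithm of a three-dimensional Bessel process, for which $-\infty$ is an entrance boundary, cannot be calibrated to this pair at any level.
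\end{remark}

\paragraph{Other related literature.}
Writing prices as functions of a low-dimensional Markov process is the Markov-functional approach of Hunt--Kennedy--Pelsser \cite{HKP}. Zhou \cite{Zh} proposes numerical schemes in which the driver of the Bass-LV model has a local drift. Marini \cite{Ma2} discusses the discontinuities of the Bass-LV volatility at the maturities and relates them to the choice of a Brownian reference. For the Brownian driver in $\RR^d$, existence is due to \cite{BBST}, a variational description of the initial law to \cite{BST}, and convergence of the iteration to \cite{HJLOP}. The results closest to ours are discussed in Section~\ref{sec:art}.

\paragraph{Outline of the paper.}
Section~\ref{sec:art} compares our results with earlier work and gives examples of drivers. Section~\ref{sec:analysis} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:conv}, and Section~\ref{sec:multi} that of Theorem~\ref{thm:multi}. Auxiliary results are proved in the appendix.

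\paragraph{Notations.}
\begin{itemize}
\item $\Pcal(\RR^d)$ is the set of probability measures on $\RR^d$, and $\Pcal_p(\RR^d)$ the subset with finite $p$-th moment. $T_\#\rho$ is the image of $\rho$ under $T$.
\item $F_\rho$ is the distribution function of $\rho\in\Pcal(\RR)$. Quantile functions are left-continuous, and $\Wcal_1(\rho,\rho')=\int_0^1|Q_\rho-Q_{\rho'}|$.
\item The words increasing and decreasing are meant strictly, and $|J|$ is the length of an interval $J$.
\item For a kernel $K$ we write $Kg(x)=\int g\,dK(x,\cdot)$ and $\alpha K=\int K(x,\cdot)\,\alpha(dx)$.
\item $\MCov(Z,\nu)$ is the supremum of $\EE[Z\cdot Y]$ over all couplings of the law of $Z$ with $Y\sim\nu$.
\end{itemize}

\section{State of the art and connections}\label{sec:art}

\subsection{Translation-invariant drivers}

If $X^x=x+Z$ with $Z\sim q$ independent of $\Fcal_0$, calibrations correspond to the $q$-Bass martingales of Tschiderer \cite{Ts}. On the line, Acciaio--Marini \cite{AM1,AM2} prove their existence for irreducible pairs and absolutely continuous $q$. They obtain uniqueness and stability under regularity and endpoint conditions, and convergence for compactly supported marginals. In the $q_x$-Bass martingales of Marini \cite{Ma1}, the reference law may also depend on the initial price; see also the stochastic Knothe--Rosenblatt calibration cited there.

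The family $x+Z$ is a driver as soon as the conditional law of $Z$ given $\Fcal_0$ is atomless with full support. This covers the log-price in a stochastic volatility model, Markovian or not, whenever it is a non-degenerate Gaussian given the volatility noise. For such $q$, Theorem~\ref{thm:main} removes the regularity and endpoint conditions from the uniqueness result of \cite{AM2}. Reference laws without full support, which \cite{AM2} allows, are not covered here.

\subsection{State-dependent drivers and the calibration problem}

Let $(W,W')$ be a Brownian motion in $\RR\times\RR^N$, independent of $\Fcal_0$, and consider
\begin{equation}\label{eq:sde}
dX_t=b_t(X_t)\,dt+\sigma_t(X_t)\,dW_t+\sigma'_t(X_t)\cdot dW'_t,\qquad X_0=x .
\end{equation}
The coefficients are progressively measurable for the filtration generated by $\Fcal_0$ and $W'$. They may thus depend on volatility factors driven by $W'$.

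\begin{proposition}\label{prop:sde}
Suppose that $b,\sigma,\sigma'$ are uniformly bounded and uniformly Lipschitz in $x$, and that $\sigma$ is bounded below by a positive constant. Then $P(x,y):=\PP(X_1^x>y\mid\Fcal_0)$ is a driver. It has Gaussian bounds if the coefficients do not depend on $x$, or if they are deterministic and smooth with bounded derivatives.
\end{proposition}

The proof is in the appendix. Applying Theorem~\ref{thm:main} successively, with $\Fcal_0$ replaced by $\Fcal_{T_i}$ and $S$ by $M_{T_i}$, gives the counterpart of the Bass-LV model.

\begin{corollary}
Let the assumptions of the first sentence of Proposition~\ref{prop:sde} hold on $[0,T_n]$, and let $0=T_0<\dots<T_n$. Let $\mu_0$ be a Dirac measure, and let $\mu_1,\dots,\mu_n\in\Pcal_1(\RR)$ be non-Dirac measures with each $(\mu_i,\mu_{i+1})$ irreducible. Then there is a martingale $M$ with $M_{T_i}\sim\mu_i$ such that each $M_{T_{i+1}}$ is a non-decreasing function of the solution of \eqref{eq:sde} at $T_{i+1}$, restarted at $T_i$ from an $\Fcal_{T_i}$-measurable point. It is unique once a level is prescribed on each interval.
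\end{corollary}

Only $X$ is restarted at the maturities, and the volatility factors are left as they are. If $X$ is already a martingale with the right marginals, then $\xi=S$ and $f_\xi={\rm id}$ solve the problem on every interval. At the corresponding levels the construction therefore returns the reference model itself.

\subsection{Connections with matching problems}

Our one-dimensional proofs work with the conditional prices of digital options,
\[
p(\omega,k)=\PP\big(f_\xi(X^\xi)>k\mid\Fcal_0\big)(\omega).
\]
The marginal $\nu$ prescribes the integrals of $p$ in $\omega$, and the martingale condition prescribes its integrals in $k$. Finite systems of this kind, with entries monotone in a row variable and a column variable, arise in matching markets. We borrow three ideas from that literature: uniqueness from substitutability and conservation of mass \cite{BGH}, monotone alternating iteration \cite{GKW}, and normalization in the presence of a redundant equation \cite{CCGW}. The link between order, conservation and $L^1$ estimates goes back to \cite{CT}. In our setting both variables range over a continuum, and part of the mass may escape to infinity. Irreducibility is what rules this out.

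\section{Analysis of the fixed-point iteration}\label{sec:analysis}

Throughout this section $P$ is a driver. After translating $S$ and $\nu$, we assume $k_0=0$. Since $0$ is not an atom, $Q_\nu<0$ on $(0,u_0)$ and $Q_\nu>0$ on $(u_0,1)$. The problem is invariant under reflecting $S$, $\nu$ and $\xi$ and replacing $P(x,y)$ by $1-P(-x,-y)$. We refer to this as \emph{symmetry}.

\subsection{Basic properties}

Our statements depend only on $P$, so we may realize all $X^x$ on one space. Let $V$ be uniform on $(0,1)$ and independent of $\Fcal_0$, and define $X^x$ by $P(x,X^x)=V$. By \ref{D1} and \ref{D2}, $x\mapsto X^x$ is an increasing homeomorphism of $\RR$.

By \ref{D1}, $H_\xi$ is an increasing homeomorphism from $\RR$ to $(0,1)$. Hence $U^\xi:=H_\xi(X^\xi)$ is uniform, and $Y^\xi:=f_\xi(X^\xi)=Q_\nu(U^\xi)$ has law $\nu$. In particular, the family $(Y^\xi)_{\xi\in L^0}$ is uniformly integrable. For $k\in I$ set $\eta_\xi(k):=H_\xi^{-1}(F_\nu(k))$. Then $\{f_\xi>k\}=(\eta_\xi(k),\infty)$, and
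\begin{equation}\label{eq:col}
\EE\big[P(\xi,\eta_\xi(k))\big]=1-F_\nu(k).
\end{equation}
For $z,z'\in\bar I$ we have $z-z'=\int_I(\one_{z>k}-\one_{z'>k})\,dk$. Thus, for $\xi,\xi',\zeta,\zeta'\in L^0$,
\begin{equation}\label{eq:row}
Kf_\xi(\zeta)-Kf_{\xi'}(\zeta')=\int_I\big(P(\zeta,\eta_\xi(k))-P(\zeta',\eta_{\xi'}(k))\big)\,dk
\end{equation}
wherever the two integrals on the left converge absolutely. The integral of the modulus of the integrand is at most $\EE[|f_\xi(X^\zeta)-f_{\xi'}(X^{\zeta'})|\mid\Fcal_0]$. We also use the rearrangement inequality
\begin{equation}\label{eq:HL}
\EE[S\one_A]\le\Lambda_\mu(1-\PP(A)),\qquad A\in\Fcal_0 .
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold:
\begin{enumerate}[label=(\roman*)]
\item\label{b1} Let $g$ be non-decreasing and non-constant. For every $\omega$ at which $K|g|$ is finite on $\RR$, the map $Kg$ is an increasing homeomorphism from $\RR$ to $(\inf g,\sup g)$.
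\item\label{b2} If $\xi_n\to\xi\in L^0$ a.s., then $H_{\xi_n}\to H_\xi$ uniformly and $m(\xi_n)\to m(\xi)$ in $L^1$.
\item\label{b3} Under \eqref{eq:irr} and \eqref{eq:H}, the operators $\Gcal$ and $\Gcal_y$ map $L^0$ to $L^0$, and they preserve both order and almost sure convergence.
\item\label{b4} Under \eqref{eq:irr} and \eqref{eq:H}, the fixed points of $\Gcal$ are the calibrations, and those of $\Gcal_y$ are the calibrations of level $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{b1}: Since $X^x$ has no conditional atoms, continuity follows by dominated convergence. The limits at $\pm\infty$ follow by monotone convergence. For $x<x'$, \ref{D2} gives $Kg(x')-Kg(x)=\int(P(x',z)-P(x,z))\,dg(z)>0$.

\ref{b2}: The functions $H_{\xi_n}$ converge pointwise to a continuous distribution function, hence uniformly. So $U^{\xi_n}\to U^\xi$ and $Y^{\xi_n}\to Y^\xi$ almost surely. Uniform integrability gives convergence in $L^1$.

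\ref{b3}: If $\PP(S\ge\sup I)>0$, then $\Lambda_\mu\ge\Lambda_\nu$ near $1$, contrary to \eqref{eq:irr}. By symmetry, $S\in I$ a.s. Both $f_\xi$ and $\Pi_yf_\xi$ have the endpoints of $I$ as limits at $\pm\infty$, and $|\Pi_yf_\xi|\le|f_\xi|$. By \ref{b1}, the operators are well defined. If $\xi\le\xi'$, then $f_\xi\ge f_{\xi'}$ and $\Pi_yf_\xi\ge\Pi_yf_{\xi'}$, so they preserve order.

Let $\xi_n\to\xi\in L^0$ a.s. Then $\xi_-:=\inf_n\xi_n$ and $\xi_+:=\sup_n\xi_n$ are finite, and $f_{\xi_+}\le f_{\xi_n}\le f_{\xi_-}$. By \ref{b2}, $f_{\xi_n}\to f_\xi$ off a countable set. By \eqref{eq:H} and dominated convergence, almost surely $Kf_{\xi_n}\to Kf_\xi$ and $K\Pi_yf_{\xi_n}\to K\Pi_yf_\xi$ pointwise. The inverses of these homeomorphisms then converge too.

\ref{b4}: Only one implication is not immediate. Let $\Gcal_y\xi=\xi$, and let $y'$ be the level of $\xi$. Since $\mu$ and $\nu$ have the same mean,
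\[
\EE[(\Pi_yf_\xi)(X^\xi)]=\EE[S]=\EE[f_\xi(X^\xi)] .
\]
The function $\Pi_yf_\xi-f_\xi$ does not change sign, and it is non-zero strictly between $y$ and $y'$. As $X^\xi$ has full support, $y'=y$. Hence $\Pi_yf_\xi=f_\xi$ and $m(\xi)=S$.
\end{proof}

The next lemma says that starting points which escape to $+\infty$ receive the top quantiles of $\nu$.

\begin{lemma}[Separation]\label{lem:sep}
Let $\xi_n\in L^0$ and $A_n\in\Fcal_0$ satisfy $\PP(A_n)\to a$ and
\begin{equation}\label{eq:sep}
\lim_{L\to\infty}\limsup_{n\to\infty}\PP\big(A_n\triangle\{\xi_n>L\}\big)=0 .
\end{equation}
Then $\PP(A_n,\,X^{\xi_n}\le z)\to0$ for every $z\in\RR$, and $\EE[Y^{\xi_n}\one_{A_n}]\to\Lambda_\nu(1-a)$.
\end{lemma}

\begin{proof}
Put $B_{n,z}:=\{X^{\xi_n}>z\}$. Since $X^x$ increases with $x$,
\begin{align*}
\PP(A_n\setminus B_{n,z})&\le\PP(A_n,\,\xi_n\le L)+\PP(X^L\le z),\\
\PP(B_{n,z}\setminus A_n)&\le\PP(A_n^c,\,\xi_n>L)+\PP(X^L>z).
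\end{align*}
In the first line let $n\to\infty$ and then $L\to\infty$. This proves the first claim. In the second line let $n,z,L\to\infty$ in this order. Together these give $\lim_{z\to\infty}\limsup_n\PP(A_n\triangle B_{n,z})=0$. As $B_{n,z}$ is an upper level set of $U^{\xi_n}$, we have $\EE[Y^{\xi_n}\one_{B_{n,z}}]=\Lambda_\nu(1-\PP(B_{n,z}))$. The second claim follows by uniform integrability.
\end{proof}

Note that \eqref{eq:sep} holds if $(\xi_n)$ is non-decreasing and $A_n=\{\lim_j\xi_j=+\infty\}$ for all $n$.

\subsection{Comparison and stability}

\begin{proposition}[Comparison]\label{prop:comp}
Two calibrations $\xi,\xi'$ for $(S,\nu)$ satisfy $\xi=\xi'$ a.s., or $\xi>\xi'$ a.s., or $\xi<\xi'$ a.s. Their levels are ordered in the same way. In particular, there is at most one calibration of each level.
\end{proposition}

\begin{proof}
Let $D(\omega,k):=P(\xi,\eta_\xi(k))-P(\xi',\eta_{\xi'}(k))$. Its norm in $L^1(\PP\otimes dk)$ is at most $\EE|Y^\xi-Y^{\xi'}|<\infty$. Its integral in $\omega$ vanishes by \eqref{eq:col}, and its integral in $k$ vanishes by \eqref{eq:row}. With $A:=\{\xi>\xi'\}$ and $B:=\{k\in I:\eta_\xi(k)>\eta_{\xi'}(k)\}$, we get
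\[
0=\int_{A\times I}D-\int_{\Omega\times B}D=\int_{A\times(I\setminus B)}D-\int_{A^c\times B}D .
\]
By \ref{D1} and \ref{D2}, $D>0$ on $A\times(I\setminus B)$ and $D<0$ on $A^c\times B$. Both sets are therefore null. One of $B$ and $I\setminus B$ has positive measure, so $\PP(A)\in\{0,1\}$. Exchanging $\xi$ and $\xi'$ gives the trichotomy. Finally, $\xi>\xi'$ a.s.\ implies $H_\xi<H_{\xi'}$ everywhere, so $\xi$ has the larger level.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Assume \eqref{eq:irr}. Let $S_n\to S$ in $L^1$, $\nu_n\to\nu$ in $\Wcal_1$, and $y_n\to y$ in $\RR$. Let $\xi_n$ be a calibration for $(S_n,\nu_n)$ with $H_{\xi_n}(y_n)=u_0$. Then $\xi_n$ converges in probability to a calibration for $(S,\nu)$ of level $y$.
\end{proposition}

\begin{proof}
We keep the symbols $f_\xi$, $Y^\xi$ and $m$ for the objects defined with $\nu$. Since $U^{\xi_n}$ is uniform, $\EE|m(\xi_n)-S_n|\le\Wcal_1(\nu,\nu_n)$. Hence
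\begin{equation}\label{eq:res0}
m(\xi_n)\to S\quad\text{in }L^1 .
\end{equation}

\emph{Step 1: $(\xi_n)$ is tight.} Suppose that along a subsequence the laws of $\xi_n$ converge on $[-\infty,\infty]$ to a measure with mass $a>0$ at $+\infty$. If $L_n\to\infty$ slowly enough, then $A_n:=\{\xi_n>L_n\}$ satisfies $\PP(A_n)\to a$ and \eqref{eq:sep}. The first claim of Lemma~\ref{lem:sep}, together with $H_{\xi_n}(y_n)=u_0$, gives $a\le1-u_0<1$. The second claim, \eqref{eq:res0} and \eqref{eq:HL} give
\[
\Lambda_\nu(1-a)=\lim_n\EE[m(\xi_n)\one_{A_n}]=\lim_n\EE[S\one_{A_n}]\le\Lambda_\mu(1-a).
\]
This contradicts \eqref{eq:irr}. By symmetry, no mass escapes to $-\infty$ either.

\emph{Step 2: every subsequence has an a.s.\ convergent subsequence.} By Helly's theorem we may assume that $f_{\xi_n}$ converges pointwise to a non-decreasing $f:\RR\to[-\infty,\infty]$. The variables $X^{\xi_n}$ are tight by Step 1, so $f$ takes both signs. Let $\tau_L(z):=(-L)\vee(z\wedge L)$ and $g_L:=K(\tau_L\circ f)$. By Lemma~\ref{lem:basic}\ref{b1}, $g_L$ is continuous and increasing.

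For each $\omega$, the monotone functions $K(\tau_L\circ f_{\xi_n})$ converge to $g_L$ pointwise, hence locally uniformly. By tightness and boundedness, $K(\tau_L\circ f_{\xi_n})(\xi_n)-g_L(\xi_n)\to0$ in $L^1$. Moreover,
\[
\EE\big|K(\tau_L\circ f_{\xi_n})(\xi_n)-m(\xi_n)\big|\le\epsilon_L:=\int(|z|-L)^+\,\nu(dz).
\]
With \eqref{eq:res0} this yields $\limsup_n\EE|g_L(\xi_n)-S|\le\epsilon_L$. For $L\ge1$ the function $\tau_L-\tau_1$ is non-decreasing, and so is $g_L-g_1$. Therefore
\[
\limsup_{n,n'\to\infty}\EE|g_1(\xi_n)-g_1(\xi_{n'})|\le\limsup_{n,n'\to\infty}\EE|g_L(\xi_n)-g_L(\xi_{n'})|\le2\epsilon_L .
\]
Letting $L\to\infty$ shows that $g_1(\xi_n)$ is Cauchy in $L^1$, so it converges a.s.\ along a subsequence. As $g_1$ is increasing, $\xi_n$ converges a.s.\ along this subsequence to some $\xi$ with values in $[-\infty,\infty]$. By Step 1, $\xi$ is finite.

By Lemma~\ref{lem:basic}\ref{b2} and \eqref{eq:res0}, $m(\xi)=S$ and $H_\xi(y)=u_0$. By Proposition~\ref{prop:comp}, $\xi$ does not depend on the subsequence.
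\end{proof}

\subsection{Proof of the main results}

For the Brownian driver, iterates are confined between translates of a known solution. Here we have no solution to start from, so we construct barriers directly.

\begin{proposition}\label{prop:pinned}
Assume \eqref{eq:irr} and \eqref{eq:H}, and let $y\in\RR$. There is a calibration $\xi^*_y$ of level $y$, and $\Gcal_y^n\xi_0\to\xi^*_y$ a.s.\ for every $\xi_0\in L^0$.
\end{proposition}

\begin{proof}
Define $\zeta_0:=\xi_0$ and $\zeta_{n+1}:=\xi_0\vee\Gcal_y\zeta_n$. Since $\Gcal_y$ preserves order, this sequence is non-decreasing. Let $\overline\xi$ be its limit, $A:=\{\overline\xi=+\infty\}$ and $a:=\PP(A)$. We claim that $a=0$.

Set $Z_n:=(\Pi_yf_{\zeta_n})(X^{\zeta_n})$ and $A'_n:=A\cap\{\zeta_n>\xi_0\}$. On $A'_n$ we have $\Gcal_y\zeta_n=\zeta_{n+1}\ge\zeta_n$, that is, $S\ge\EE[Z_n\mid\Fcal_0]$. Hence $\EE[S\one_{A'_n}]\ge\EE[Z_n\one_{A'_n}]$. Now $A'_n\uparrow A$ and $|Z_n|\le|Y^{\zeta_n}|$. On $A$ we eventually have $X^{\zeta_n}>y$, and then $Z_n=(Y^{\zeta_n})^+$. By uniform integrability,
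\begin{equation}\label{eq:barrier}
\EE[S\one_A]\ge\limsup_n\EE\big[(Y^{\zeta_n})^+\one_A\big].
\end{equation}
If $0<a<1$, Lemma~\ref{lem:sep} bounds the right-hand side from below by $\Lambda_\nu(1-a)>\Lambda_\mu(1-a)$, contradicting \eqref{eq:HL}. If $a=1$, the right-hand side is $\int z^+\nu(dz)$. This exceeds $\int z\,\nu(dz)=\EE[S]$ because $0\in I$, again a contradiction. So $a=0$.

Thus $\overline\xi\in L^0$, and Lemma~\ref{lem:basic}\ref{b3} gives $\overline\xi=\xi_0\vee\Gcal_y\overline\xi$. By symmetry there is $\underline\xi\in L^0$ with $\underline\xi=\xi_0\wedge\Gcal_y\underline\xi$. It follows that
\[
\underline\xi\le\Gcal_y^n\underline\xi\le\Gcal_y^n\xi_0\le\Gcal_y^n\overline\xi\le\overline\xi ,
\]
where $\Gcal_y^n\underline\xi$ is non-decreasing and $\Gcal_y^n\overline\xi$ is non-increasing in $n$. By Lemma~\ref{lem:basic}\ref{b3} and \ref{b4}, both limits are calibrations of level $y$. They coincide by Proposition~\ref{prop:comp}.
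\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi$ be a calibration and $Y:=Y^\xi$. Clearly $\mu$ and $\nu$ have the same mean. Fix $u\in(0,1)$ and $k:=Q_\nu(u)$, so that $\Lambda_\nu(u)=k(1-u)+\EE[(Y-k)^+]$. There is a $[0,1]$-valued function $w$ of $S$ with $\EE[w]=1-u$ and $\EE[wS]=\Lambda_\mu(u)$. Since $\EE[wS]=\EE[wY]$,
\[
\Lambda_\nu(u)-\Lambda_\mu(u)=\EE\big[(1-w)(Y-k)^++w(k-Y)^+\big].
\]
As $\nu$ is not a Dirac measure, one of $\{f_\xi>k\}$ and $\{f_\xi<k\}$ contains a half-line. By \ref{D1}, $X^\xi$ lies in it with positive conditional probability. Since $\EE[w]>0$ and $\EE[1-w]>0$, the right-hand side is positive. This proves \eqref{eq:irr}.

Conversely, assume \eqref{eq:irr} and fix $y$. Let $(S_n,\nu_n)$ be the approximations from Lemma~\ref{lem:approx}. Each $\nu_n$ has compact support, so Proposition~\ref{prop:pinned} provides a calibration $\xi_n$ for $(S_n,\nu_n)$ with $H_{\xi_n}(y)=u_0$. By Proposition~\ref{prop:stab}, $\xi_n$ converges to a calibration of level $y$. This completes (i). Proposition~\ref{prop:comp} gives (ii) and the strict order in (iii), and Proposition~\ref{prop:stab} gives the continuity.

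Finally, let $A:=\{\lim_{n\to\infty}\xi_n^*=+\infty\}$. By Lemma~\ref{lem:sep}, $\EE[S\one_A]=\Lambda_\nu(1-\PP(A))$. So $\PP(A)\in\{0,1\}$ by \eqref{eq:HL} and \eqref{eq:irr}. If $\PP(A)=0$, the functions $H_{\xi_n^*}$ would converge uniformly to a distribution function, which is incompatible with $H_{\xi_n^*}(n)=u_0<1$. Hence $\xi^*_y\to+\infty$ as $y\to+\infty$. The other limit follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Part (i) is Proposition~\ref{prop:pinned}. For (ii), write
\[
\xi_n:=\Gcal^n\xi_0,\quad \eta_n:=\eta_{\xi_n},\quad \Delta_n:=\xi_{n+1}-\xi_n,\quad r_n:=S-m(\xi_n),\quad e_n:=\EE|r_n| .
\]
Choose a compact interval $[s_-,s_+]\subseteq I$ containing $\supp(\mu)$.

\emph{Step 1: confinement.} By \eqref{eq:gauss}, $P(x,z)$ tends to $1$ as $x-z\to+\infty$ and to $0$ as $x-z\to-\infty$, uniformly in $\omega$. For all $\xi,x,z$,
\begin{equation}\label{eq:conf}
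f_\xi(z)-|I|\,(1-P(x,z))\le Kf_\xi(x)\le f_\xi(z)+|I|\,P(x,z).
\end{equation}
Take $z$ with $f_\xi(z)>s_+$. The left inequality gives $Kf_\xi(x)>s_+$ for a large deterministic $x$. So $\Gcal\xi$ is bounded above, and by symmetry below. In particular, $\xi_1$ and all calibrations are bounded.

Let $L:=\|\xi_1\|_\infty$, and choose $z$ with $\inf I+|I|\sup_\omega P(L,z)<s_-$. By Theorem~\ref{thm:main}(iii), $f_{\xi_y^*}(z)\to\inf I$ as $y\to\infty$. The right inequality in \eqref{eq:conf} then gives $Kf_{\xi^*_y}(L)<s_-$, hence $\xi_y^*>L$, for large $y$. By symmetry, $\xi_1$ lies between two calibrations. As $\Gcal$ preserves order, so does every $\xi_n$ with $n\ge1$, and $\eta_n$ lies between the corresponding functions $\eta$. Fix a compact interval $J\subseteq I$ with $|J|>0$. We have found $R$ such that $|\xi_n|\le R$, and $|\eta_n|\le R$ on $J$, for all $n\ge1$.

\emph{Step 2: the calibration error contracts.} On $\Omega\times I$ define
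\[
d_n:=P(\xi_{n+1},\eta_n)-P(\xi_n,\eta_n),\qquad d_n':=P(\xi_{n+1},\eta_n)-P(\xi_{n+1},\eta_{n+1}).
\]
Since $Kf_{\xi_n}(\xi_{n+1})=S$, equations \eqref{eq:row} and \eqref{eq:col} give
\[
\int_Id_n\,dk=r_n,\qquad\int_Id'_n\,dk=r_{n+1},\qquad\EE[d_n']=\EE[d_n].
\]
The sign of $d_n$ is that of $\Delta_n$ and does not depend on $k$, so $\int_I\EE|d_n|\,dk=e_n$. The sign of $d_n'$ does not depend on $\omega$, so $\EE|d_n'|=|\EE[d_n]|$. Consequently,
\begin{equation}\label{eq:contr}
e_{n+1}\le\int_I\EE|d_n'|\,dk=e_n-2\int_I\min\big(\EE[d_n^+],\EE[d_n^-]\big)\,dk .
\end{equation}
By \eqref{eq:gauss} and Step 1, there is $c\in(0,C)$ such that $|d_n|\le C|\Delta_n|$ on $I$ and $|d_n|\ge c|\Delta_n|$ on $J$, for all $n\ge1$. Hence
\begin{equation}\label{eq:two}
c|J|\,|\Delta_n|\le|r_n|\le C|I|\,|\Delta_n|,\qquad d_n^\pm\ge\frac{c}{C|I|}\,r_n^\pm\quad\text{on }J .
\end{equation}
As $\EE[r_n]=0$, we have $\EE[r_n^\pm]=e_n/2$. So \eqref{eq:contr} yields
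\[
e_{n+1}\le\Big(1-\frac{c|J|}{C|I|}\Big)e_n,\qquad n\ge1 .
\]

\emph{Step 3: uniform convergence.} By \eqref{eq:gauss} and Step 1, there is $C_1$ such that the conditional density $p_1$ of $X^{\xi_{n+1}}$ is at most $C_1e^{-z^2/C_1}$, and its unconditional density $p_2$ is at least $C_1^{-1}e^{-C_1z^2}$. For small $\kappa\in(0,1)$ and every Borel set $B$, H\"older's inequality gives
\[
\int_Bp_1\le\Big(\int_Bp_2\Big)^\kappa\Big(\int_\RR p_1^{1/(1-\kappa)}p_2^{-\kappa/(1-\kappa)}\Big)^{1-\kappa}\le C_2\Big(\int_Bp_2\Big)^\kappa ,
\]
with $\kappa$ and $C_2$ depending only on $C_1$. Taking for $B$ the interval between $\eta_n(k)$ and $\eta_{n+1}(k)$, we find $|d_n'|\le C_2(\EE|d_n'|)^\kappa$. By \eqref{eq:two}, Jensen's inequality and \eqref{eq:contr},
\[
c|J|\,|\Delta_{n+1}|\le|r_{n+1}|\le C_2\int_I(\EE|d'_n|)^\kappa\,dk\le C_2|I|^{1-\kappa}e_n^\kappa .
\]
Thus $\|\Delta_n\|_\infty$ decays geometrically, and $\xi_n$ converges in $L^\infty$ at a geometric rate. The limit is a calibration by Lemma~\ref{lem:basic}\ref{b2}, since $e_n\to0$.
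\end{proof}

\begin{remark}[Monotonicity of the error]
The derivation of \eqref{eq:contr} uses only that the iteration is well defined. So, under \eqref{eq:irr} and \eqref{eq:H}, the calibration error $e_n$ is non-increasing for every driver. This $L^1$ estimate takes over the role played in \cite{AMP} by non-expansiveness in $\Wcal_\infty$.
\end{remark}

\section{The multi-dimensional case}\label{sec:multi}

Let $K$, $\mu$ and $\nu$ be as in Theorem~\ref{thm:multi}. We use two known results.
\begin{itemize}
\item \cite{Mc}: An absolutely continuous $\beta\in\Pcal(\RR^d)$ has exactly one coupling with $\nu$ whose support is cyclically monotone, and it is induced by the gradient of a convex function. Cyclical monotonicity of the support is preserved under weak limits.
\item \cite[Theorem 1.3]{BBST}: If $\mu,\nu\in\Pcal_2(\RR^d)$ are irreducible, then \eqref{eq:multi} has a solution for the Gaussian kernel $K(x,\cdot)=N(x,{\rm Id})$.
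\end{itemize}
Given an $\Fcal_0$-measurable $\xi\sim\alpha$, let $X^\xi$ have conditional law $K(\xi,\cdot)$. Let $\nabla v_\xi$ be the monotone map from $\alpha K$ to $\nu$, and set $m(\xi):=K\nabla v_\xi(\xi)$. The convex function $v_\xi$ is finite on $\RR^d$, because $\alpha K$ has full support.

\begin{lemma}\label{lem:cont}
If $\xi_n\to\xi$ a.s., then $m(\xi_n)\to m(\xi)$ in $L^1$.
\end{lemma}

\begin{proof}
Couple $X_n:=X^{\xi_n}$ and $X:=X^\xi$ maximally given $\Fcal_0$, so that $\PP(X_n\ne X)\to0$. By \cite{Mc}, $(X_n,\nabla v_{\xi_n}(X_n))$ converges in law to $(X,\nabla v_\xi(X))$, and hence so does $(X,\nabla v_{\xi_n}(X))$. Approximating $\nabla v_\xi$ in $\alpha K$-measure by continuous maps, we see that $\nabla v_{\xi_n}\to\nabla v_\xi$ in $\alpha K$-measure. Thus $\nabla v_{\xi_n}(X_n)-\nabla v_\xi(X)\to0$ in probability. Both terms have law $\nu$, so the convergence holds in $L^1$. It remains to condition on $\Fcal_0$.
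\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Suppose that \eqref{eq:multi} holds and $\xi\sim\alpha$. Every $K(x,\cdot)$ is equivalent to $\alpha K$, so its image under $\nabla v$ is equivalent to $\nu$. The law of $(K\nabla v(\xi),\nabla v(X^\xi))$ is therefore a martingale coupling equivalent to $\mu\otimes\nu$, and $(\mu,\nu)$ is irreducible.

Conversely, let $(\mu,\nu)$ be irreducible, without loss of generality with mean zero. By \cite{BBST} and the previous paragraph for the Gaussian kernel, there is a martingale coupling $\pi$ with $\mu\otimes\nu\ll\pi$. Let $h$ be the density, let $(S,Y')\sim\pi$, and let $\Fcal_0:=\sigma(S)$. We take each $X^\xi$ conditionally independent of $Y'$ given $S$. Put
\[
C_0:=\Big(\sup_x\int|y-x|^2K(x,dy)\Big)^{1/2}\Big(\int|y|^2\,\nu(dy)\Big)^{1/2}.
\]

\emph{Step 1: finite-dimensional problems.} Let $(\Hcal_n)_{n\ge2}$ be an increasing sequence of finite $\sigma$-fields generating $\Fcal_0$, and set $S_n:=(1-\frac1n)\EE[S\mid\Hcal_n]$. Let $E_n$ be the finite-dimensional Hilbert space of centred $\Hcal_n$-measurable random vectors. For $\zeta\in E_n$, let $\xi=\xi(\zeta)$ be the unique translate of $\zeta$ with $\EE[\arctan(\xi_i-a_i)]=0$ for all $i$. It depends continuously on $\zeta$. By Lemma~\ref{lem:cont},
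\[
\Psi(\zeta):=m(\xi(\zeta))-S_n
\]
is a continuous map from $E_n$ to $E_n$. Write $X:=X^\xi$ and
\[
N:=\EE[X\cdot\nabla v_\xi(X)]=\MCov(X,\nu)\ge0,\qquad G:=N-\EE[X\cdot Y']\ge0 .
\]
By the Cauchy--Schwarz inequality,
\[
\EE[\xi\cdot m(\xi)]\ge N-C_0,\qquad \EE[\xi\cdot S]=\EE[\xi\cdot Y']\le N-G+C_0,\qquad N\ge\MCov(\zeta,\nu)-C_0 .
\]
Since $\Psi(\zeta)$ is centred and $\xi-\zeta$ is constant, the first two inequalities give
\begin{equation}\label{eq:coer}
\EE[\zeta\cdot\Psi(\zeta)]=\EE[\xi\cdot m(\xi)]-\Big(1-\frac1n\Big)\EE[\xi\cdot S]\ge\frac Nn+\Big(1-\frac1n\Big)G-2C_0 .
\end{equation}

The function $\MCov(\cdot,\nu)$ is continuous and positively homogeneous on $E_n$. It is positive at every $\zeta\ne0$. Otherwise the independent coupling would be optimal and so have monotone support. This would force $(z-z')\cdot(y-y')=0$ for two distinct values $z,z'$ of $\zeta$ and all $y,y'\in\supp(\nu)$, placing $\nu$ on a hyperplane.

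Hence $N\to\infty$ as $\|\zeta\|\to\infty$, and \eqref{eq:coer} is positive on a large sphere. By Brouwer's theorem, $\Psi$ has a zero. Denote the corresponding objects by $\xi_n$, $X_n$, $v_n$ and $G_n$. Then $m(\xi_n)=S_n$, and \eqref{eq:coer} gives $G_n\le4C_0$.

\emph{Step 2: tightness.} Let $\Gamma_n(x,y):=v_n(x)+v_n^*(y)-x\cdot y\ge0$, where $v_n^*$ is the convex conjugate. We have $v_n(X_n)+v_n^*(\nabla v_n(X_n))=X_n\cdot\nabla v_n(X_n)\in L^1$, and both convex functions have affine minorants. So both terms are integrable, and
\[
\EE[\Gamma_n(X_n,Y')]=G_n\le4C_0 .
\]
Let $Y\sim\nu$ be independent of $(S,X_n)$. The law of $(S,X_n,Y)$ has density $h(s,y)$ with respect to the law of $(S,X_n,Y')$. For $L,t>0$, Markov's inequality gives
\[
\PP\big(\Gamma_n(X_n,Y)>t\big)\le\int_{\{h>L\}}h\,d\pi+\frac{4C_0L}{t}.
\]
Thus $(\Gamma_n(X_n,Y))_n$ is tight. With an independent copy $(\tilde X_n,\tilde Y)$ of $(X_n,Y)$, it follows that
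\[
(X_n-\tilde X_n)\cdot(Y-\tilde Y)=\Gamma_n(X_n,\tilde Y)+\Gamma_n(\tilde X_n,Y)-\Gamma_n(X_n,Y)-\Gamma_n(\tilde X_n,\tilde Y)
\]
is tight as well.

The function $e\mapsto\EE[|e\cdot(Y-\tilde Y)|\wedge1]$ is continuous and positive on the unit sphere. So there is $\delta>0$ with $\PP(|e\cdot(Y-\tilde Y)|>\delta)\ge\delta$ for all unit vectors $e$. By independence,
\[
\delta\,\PP(|X_n-\tilde X_n|>t)\le\PP\big(|(X_n-\tilde X_n)\cdot(Y-\tilde Y)|>\delta t\big).
\]
Hence $X_n-\tilde X_n$ is tight, and so is $X_n-t_n$, where $t_n$ is a coordinatewise median of $X_n$. Since $X_n-\xi_n$ is bounded in $L^2$, $\xi_n-t_n$ is tight. The normalization of $\xi_n$ forces $(t_n)$ to be bounded. Therefore $(\xi_n)$ is tight.

\emph{Step 3: the limit.} Along a subsequence, the laws of $\xi_n$ converge weakly to some $\alpha$, which inherits the normalization. The law of $m(\xi)$ depends only on the law of $\xi$. By Skorokhod's representation theorem and Lemma~\ref{lem:cont}, the laws of $m(\xi_n)=S_n$ converge to $(K\nabla v)_\#\alpha$, where $\nabla v$ is the monotone map from $\alpha K$ to $\nu$. They also converge to $\mu$. This proves \eqref{eq:multi}.
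\end{proof}

\appendix
\section{Approximation and auxiliary results}

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:irr}. There are $S_n\in L^0$ with $S_n\to S$ in $L^1$, and compactly supported $\nu_n\to\nu$ in $\Wcal_1$, such that each pair $({\rm Law}(S_n),\nu_n)$ satisfies \eqref{eq:irr}, $\nu_n(\{k_0\})=0$ and $F_{\nu_n}(k_0)=u_0$.
\end{lemma}

\begin{proof}
Translate so that the common mean is zero. Then $\Lambda_\mu$ and $\Lambda_\nu$ are concave and vanish at $0$ and $1$. With $\theta(u):=u\wedge(1-u)$, define $\mu_n$ and $\nu_n$ by
\[
\Lambda_{\mu_n}:=\Lambda_\mu\wedge n\theta,\qquad\Lambda_{\nu_n}:=\Lambda_\nu\wedge2n\theta .
\]
These functions are concave and Lipschitz, so the measures have compact support. They satisfy \eqref{eq:irr}. On any compact subinterval of $(0,1)$, their quantile functions agree with those of $\mu$ and $\nu$ for large $n$. They are dominated in convex order by $\mu$ and $\nu$, which gives uniform integrability and hence convergence in $\Wcal_1$. Since $Q_{\nu_n}=Q_\nu$ near $u_0$, the claims about $k_0$ hold after discarding finitely many $n$.

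Finally, let $U$ be uniform, define $g_n$ by $g_n(Q_\mu(U))=\EE[Q_{\mu_n}(U)\mid Q_\mu(U)]$, and set $S_n:=g_n(S)$. Its law is dominated by $\mu_n$ in convex order, and $\EE|S_n-S|\le\Wcal_1(\mu_n,\mu)$.
\end{proof}

\begin{lemma}\label{lem:H}
If $P$ has Gaussian bounds and $\nu$ has moments of all orders, then \eqref{eq:H} holds.
\end{lemma}

\begin{proof}
Let $\xi\in L^0$. Using the lower bound in \eqref{eq:gauss} on an event where $\xi$ is bounded, we find $c,C_1>0$ with $H_\xi(z)\wedge(1-H_\xi(z))\ge ce^{-C_1z^2}$. For every $p\ge1$, Markov's inequality gives $|Q_\nu(u)|\le\|Q_\nu\|_{L^p}(u\wedge(1-u))^{-1/p}$. So $|f_\xi(z)|$ is at most a constant times $e^{C_1z^2/p}$. For $p>CC_1$, this is integrable against the upper bound in \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sde}]
Fix the $\Fcal_0$-variable $\omega$. The coefficients are bounded, so $\sup_x\EE|X_1^x-x|^2<\infty$. This gives the limits in \ref{D1} and \ref{D2}. For $x\ne z$, the Lipschitz property shows that
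\begin{equation}\label{eq:diff}
d(X^x_t-X^z_t)=(X_t^x-X_t^z)(\beta_t\,dt+\gamma_t\,dW_t+\gamma_t'\cdot dW'_t)
\end{equation}
with uniformly bounded $\beta,\gamma,\gamma'$. Hence $X_1^x$ is increasing and continuous in probability in $x$.

\emph{Continuity.} Let $\hat X$ be obtained by freezing the space argument of the coefficients at $X_{1-s}$ on $[1-s,1]$. Then $\EE|X_1-\hat X|^2=O(s^2)$. Given $W'$ and $(W_t)_{t\le1-s}$, the variable $\hat X$ is Gaussian with variance at least a constant times $s$. So, for every $y$,
\[
\PP(X_1=y)\le\PP(|\hat X-y|\le s^{3/4})+\PP(|X_1-\hat X|>s^{3/4})=O(s^{1/4}).
\]
Letting $s\to0$ shows that $X_1^x$ has no atoms. Thus $P$ is continuous in each variable.

\emph{Strict monotonicity.} Fix $x<z<x'$ and $y$. For $\epsilon\in(0,1)$ put $D_t:=X_t^z-y$ and
\[
\lambda_t:=-\frac{D_t}{(1+\epsilon-t)\,\sigma_t(X_t^z)} .
\]
As $\sup_t|D_t|$ has Gaussian tails, Novikov's condition holds on short time intervals. So there is $\QQ_\epsilon\sim\PP$ under which $(W-\int\lambda\,dt,\,W')$ is a Brownian motion. Under $\QQ_\epsilon$,
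\[
\frac{D_t}{1+\epsilon-t}=\frac{D_0}{1+\epsilon}+\int_0^t\frac{b_s(X_s^z)\,ds+dN_s}{1+\epsilon-s},
\]
where $N$ is a martingale with bounded volatility. Hence $\EE_{\QQ_\epsilon}|D_t|\le C_1\sqrt{1+\epsilon-t}$, with $C_1$ independent of $\epsilon$. In particular, $\EE_{\QQ_\epsilon}|X_1^z-y|\le C_1\sqrt\epsilon$, and $\EE_{\QQ_\epsilon}\int_0^1|\lambda_t|\,dt$ is bounded in $\epsilon$.

The first bound shows that $y$ lies in the support of $X_1^z$, which completes \ref{D1}. By the second bound and \eqref{eq:diff}, $\log(X_1^z-X_1^x)$ and $\log(X_1^{x'}-X_1^z)$ are bounded in $L^1(\QQ_\epsilon)$, uniformly in $\epsilon$. Therefore $\QQ_\epsilon(X_1^x<y<X_1^{x'})\to1$ as $\epsilon\to0$. So $P(x,y)<P(x',y)$, which completes \ref{D2}.

\emph{Gaussian bounds.} If the coefficients do not depend on $x$, both derivatives in \eqref{eq:gauss} equal the density of $X_1^0$ at $y-x$. Given $W'$, the variable $X_1^0$ is Gaussian, with variance bounded above and below and with a mean that has uniformly Gaussian tails. This implies \eqref{eq:gauss}.

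For smooth deterministic coefficients put $\Sigma:=\sigma^2+|\sigma'|^2$. The function $-\partial_yP$ is the fundamental solution of $\partial_tw+\frac12\Sigma\,\partial_{xx}w+b\,\partial_xw=0$. Differentiating this equation in $x$ shows that $\partial_xP$ is the fundamental solution of $\partial_tw+\partial_x(\frac12\Sigma\,\partial_xw+bw)=0$. Both equations are uniformly parabolic and can be written in divergence form with bounded coefficients. Fundamental solutions of such equations satisfy two-sided Gaussian bounds by Aronson's theorem \cite{Ar}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM1} B.~Acciaio and A.~Marini. Existence of $q$-Bass martingales in the semidiscrete setting. arXiv:2607.15872, 2026.
\bibitem{AM2} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.
\bibitem{AMP} B.~Acciaio, A.~Marini, and G.~Pammer. Calibration of the Bass local volatility model. \emph{SIAM J. Financial Math.}, 16(3):803--833, 2025.
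\bibitem{Ar} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.}, 48(5):2258--2289, 2020.
\bibitem{BBST} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\RR^d$. arXiv:2306.11019.
\bibitem{BST} J.~Backhoff-Veraguas, W.~Schachermayer, and B.~Tschiderer. The Bass functional of martingale transport. \emph{Ann. Appl. Probab.}, 35(6), 2025.
\bibitem{Ba} R.~F. Bass. Skorokhod imbedding via stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XVII}, pages 221--224. Springer, 1983.
\bibitem{BHP} M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.
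\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44(1):42--106, 2016.
\bibitem{BGH} S.~Berry, A.~Gandhi, and P.~Haile. Connected substitutes and invertibility of demand. \emph{Econometrica}, 81(5):2087--2111, 2013.
\bibitem{CCGW} L.~Chen, E.~Choo, A.~Galichon, and S.~Weber. Existence of a competitive equilibrium with substitutes, with applications to matching and discrete choice models. Preprint, 2023.
\bibitem{CHL} A.~Conze and P.~Henry-Labord\`ere. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. Preprint, 2021.
\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78(3):385--390, 1980.
\bibitem{GKW} A.~Galichon, S.~D. Kominers, and S.~Weber. Costly concessions: an empirical framework for matching with imperfectly transferable utility. \emph{J. Political Economy}, 127(6):2875--2925, 2019.
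\bibitem{HJLOP} M.~Hasenbichler, B.~Joseph, G.~Loeper, J.~Ob\l\'oj, and G.~Pammer. The martingale Sinkhorn algorithm. arXiv:2310.13797.
\bibitem{HKP} P.~Hunt, J.~Kennedy, and A.~Pelsser. Markov-functional interest rate models. \emph{Finance Stoch.}, 4(4):391--408, 2000.
\bibitem{Ma1} A.~Marini. $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920, 2026.
\bibitem{Ma2} A.~Marini. Mimicking volatilities under marginal constraints via $q_x$-Bass martingales: a parallel computing approach. arXiv:2610.31825, 2026.
\bibitem{Mc} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80(2):309--323, 1995.
\bibitem{Ts} B.~Tschiderer. $q$-Bass martingales. Preprint, 2024.
\bibitem{Zh} S.~Zhou. Markov-functional models with local drift. Preprint, 2024.
\end{thebibliography}

\end{document}
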